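# Global minimization of image energies in a fixed number of clock cycles, up to a small change of the data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines what a processor array can guarantee on a non-convex image energy when its running time may not depend on the image size. For restoration without blur, regularized by the Cauchy or Geman–McClure estimator, we give a fixed-point algorithm whose output is exactly the global minimizer for an image that differs from the input by at most ε at every pixel. The algorithm makes three passes over shifted tilings. Its dependence radius is $O(\varepsilon^{-1}\log\varepsilon^{-1})$, and its running time is exponential in this quantity. The method extends to finite-range pairwise energies with bounded labels, Lipschitz potentials and bounded mixed differences. There, the output is uniformly close to the global minimizer once a linear term of size ε is added. In this larger class the radius is optimal. Under standard complexity hypotheses, a cost exponential in a power of $1/\varepsilon$ is unavoidable, even if the array only has to reach an approximate stationary point at every pixel. Proofs are given in the appendices.

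**Keywords:** robust cost functions, global minimization, backward stability, processor arrays, partitioning

## 1 Introduction

Restoration, motion estimation and segmentation are commonly posed as the minimization of an energy made of a data term and a regularization term. The regularization must be tolerant of large differences if edges are to survive, and the usual choices make the energy non-convex [4, 10]. The estimate defined by the model is the global minimizer. Stochastic relaxation approaches it only asymptotically [10], and exact minimization is NP-hard already for the Potts prior [6].

Dedicated hardware adds its own constraints. Mémin and Risset [15] derived processor arrays for these energies from three requirements: communications are local, the number of iterations is fixed in advance, and arithmetic is done on short fixed-point words. Their Full Alternate Jacobi Method (FAJM) meets these requirements, but its theory concerns stationary points only. They also found a full array too large to build, and left its partitioning as the main unresolved issue.

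It is natural to think that such constraints rule out global minimization, since the minimizer at one pixel can depend on data arbitrarily far away. However, the data are known to only a few bits. All real-valued images with the same digitization are equally valid inputs, and an algorithm may choose among them.

The purpose of this paper is to show that this freedom is enough. For restoration without blur, with the two estimators used in [15], we construct an array that runs for a time independent of the image size. It returns the exact and unique global minimizer for an image within ε of the input at every pixel. If ε is less than half a gray level, that image has the same digitization as the input. No assumption is made on the image content, on the noise or on an initial guess. A similar statement holds for a general class of local energies.

The running time is exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$, so this is not a practical circuit. For the general class, we show that the exponential is inherent, under complexity hypotheses. It is already needed to reach approximate stationarity at every pixel in a time independent of the image size.

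Section 2 presents the model, the method and its relation to earlier work. Section 3 deals with partitioning, applications and lower bounds. Appendix A proves the guarantees, and Appendix B the lower bounds.

## 2 Discontinuity-preserving energies

Let $S=\{1,\dots,m\}^d$ be the image lattice, with $d\ge2$ and $n=|S|$. Distances between sites are taken in the maximum norm. Our main example has $d=2$ and an observed image $f\in[0,1]^S$:

$$H_f(w)=\sum_{s}(w_s-f_s)^2+\alpha\sum_{\langle s,t\rangle}\rho(w_s-w_t),\qquad w\in\mathbb R^S. \tag{1}$$

Here $\alpha>0$, and the cliques $\langle s,t\rangle$ are those of the 4-neighborhood. We call $\rho$ *half-quadratic* if $\rho(u)=\phi(u^2)$, where $\phi$ is concave and nondecreasing, $\phi(0)=0$, and the slope $\tau$ of $\phi$ at $0$ is finite. Examples are the Cauchy estimator $\log(1+u^2/\sigma^2)$, the Geman–McClure estimator $u^2/(\sigma^2+u^2)$ and the truncated quadratic.

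The general class is

$$E(w)=\sum_sU_s(w_s)+\sum_{\langle s,t\rangle}V_{st}(w_s,w_t),\qquad w\in X^S, \tag{2}$$

where cliques are pairs of sites at distance at most $r$. The label set $X\subset\mathbb R^p$ is either a box with integer corners or a finite set of integer points. We write $|\cdot|$ for the Euclidean norm of a label, and $\|w\|^2=\sum_s|w_s|^2$. For some $M\ge1$ we assume:

**(H1)** Labels and potentials are bounded by $M$, and potentials are $M$-Lipschitz in each argument.

**(H2)** $|V_{st}(a,b)+V_{st}(a',b')-V_{st}(a,b')-V_{st}(a',b)|\le M|a-a'|\,|b-b'|$ for all labels $a,a',b,b'$.

Condition (H2) holds for pair potentials with bounded second derivatives. Both conditions hold for any bounded potentials on a finite label set. The constants $C$ and $O(\cdot)$ depend only on $d,p,r,M$, and never on $n$.

### 2.1 Processor arrays and backward stability

An *array* has one processor per site, and all processors run the same deterministic program. In one cycle, each performs one Turing machine step and exchanges one symbol with each neighbor. A processor knows its own potentials, which we suppose available to $b$ bits in $2^{O(b)}$ steps; a look-up table is enough. For our algorithm it also knows its coordinates modulo a fixed period. In the lower bounds it may know its full coordinates and $m$.

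Following Wilkinson [22], we call a solver *backward stable* if its output is the exact solution for slightly changed data. For (1), the change is $f\to g$. For (2), it is a *tilt*

$$E^h(w)=E(w)-\sum_s\langle h_s,w_s\rangle,$$

whose *size* is $\max_s|h_s|$. For (1) the two notions agree, with $g=f+h/2$.

Local iterations do not have this property in general. If $\rho$ is differentiable, a configuration $w$ is stationary for exactly one image, namely

$$G(w)_s=w_s+\frac\alpha2\sum_{t:\langle s,t\rangle}\rho'(w_s-w_t). \tag{3}$$

Thus a fixed point of FAJM that is not a global minimizer of $H_f$ is not a global minimizer for any image. Solving tiles separately does not suffice either, because $G(w)-f$ may then be of order one along the tile borders.

### 2.2 Definition of the Anchored Block Method

We first subtract a small quadratic term from the energy. We then give it back in $K=d+1$ equal parts, each centered on the result of one pass. With $x^j$ the result of pass $j$, put

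$$E_k(w)=E(w)-K\lambda\|w\|^2+\lambda\sum_{j=1}^k\|w-x^j\|^2,\qquad 0\le k\le K. \tag{4}$$

Each added term acts as an anchor. It protects the part of the image already solved from the borders of the next tiling. At the end the quadratic terms cancel, so that

$$E_K=E^h+\text{constant},\qquad h=2\lambda(x^1+\dots+x^K). \tag{5}$$

Fix tolerances $\varepsilon,\delta\in(0,1/2]$ and put $\Gamma=(2r+1)^dM/2$. The parameters are as follows.

- $\lambda$ is the largest power of two with $2KM\lambda\le\varepsilon$.
- $\ell=\lceil4dr\Gamma/\lambda\rceil$. A *window* is a cube of side $\ell$ in $\mathbb Z^d$.
- The precision $q$ is the largest power of two not exceeding $(\varepsilon\delta)^{c_0}$. The constant $c_0$ is fixed in Appendix A.
- $R$ is the least multiple of $2r$ with $R\ge\ell$ and $(1+\lambda/(2\Gamma))^{-R/(2r)}\le q$.
- The period is $L=10K^2R$.

For $1\le k\le K$, the *seam* $\Sigma_k$ consists of the sites having a coordinate in $10KRk+\{0,\dots,r-1\}$ modulo $L$. It cuts $S$ into *tiles*, and no clique joins two different tiles.

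Labels are taken in $X_q=X\cap q\mathbb Z^p$. Every potential of $E_k$ is replaced by a table of multiples of $q$, with error at most $q$. The Anchored Block Method (ABM) starts from any constant $x^0\in X_q^S$ and performs $K$ passes.

> **Pass $k$.** Start from $x^{k-1}$ and freeze the labels on $\Sigma_k$. Treat each tile independently. As long as the tabulated energy $E_{k-1}$ can be lowered by relabeling the intersection of the tile with one window, make such a move, scanning windows in a fixed order. Call the result $x^k$.

The output is $\hat w=x^K$, together with the tilt $h$ of (5).

**Theorem 1.** *Under (H1) and (H2), the tilt $h$ has size at most $\varepsilon$, and every global minimizer $w^*$ of $E^h$ satisfies*

$$|w_s^*-\hat w_s|\le\delta\quad\text{for every }s\in S.$$

*Put $b=\log(1/(\varepsilon\delta))$. The values $\hat w_s$ and $h_s$ depend only on potentials within distance $O(b/\varepsilon)$ of $s$. Words have $O(b)$ bits, and an array runs the method in $\exp(O(b\,\varepsilon^{1-d}))$ cycles.*

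*If $X$ is finite and $\delta=1/2$, then $\hat w$ is the unique global minimizer of $E^h$, and the number of cycles is $\exp(O(\varepsilon^{1-d}))$.*

### 2.3 Comparison with earlier methods

Baker's shifting technique [2] gives approximation schemes on planar graphs, including one for pairwise Markov random fields [9]. Such schemes control the total energy. They permit arbitrary errors on a small fraction of the pixels, which is precisely what Theorem 1 excludes.

Algorithms that solve a perturbed combinatorial instance exactly were named *certified* by Makarychev and Makarychev [12]. On planar graphs, arbitrarily small changes of the weights suffice for independent set [1] and for covering problems [7]. These algorithms are sequential, and our Lemma 1 is a shifting argument of the same kind.

In vision, the closest result is due to Lang, Sontag and Vijayaraghavan [11]. They show that α-expansion returns a global minimizer of a Potts energy whose edge weights have been multiplied by factors in $[1,2]$. Their result holds on every graph and concerns a practical algorithm. Ours needs a lattice. In exchange, it allows an arbitrarily small perturbation, leaves the prior unchanged, and covers continuous labels and general priors.

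In distributed computing, Balliu et al. [3] find locally optimal finite labelings on bounded-degree graphs in polylogarithmically many rounds. They protect earlier phases from later ones by decreasing margins of safety, and our sequence of passes follows the same pattern. Overlapping Schwarz methods [18] rely on exponential decay of sensitivity, which is known under uniform regularity and second-order conditions at a solution [17]. Here the tilt creates that decay, and it holds for the global minimizer.

The accumulation of quadratic anchors comes from the variational principle of Borwein and Preiss [5]. The iteration in Lemma 2 is Widman's hole-filling argument [21]. To our knowledge, no earlier method gives backward stable global minimization of these energies in a time independent of the image size.

## 3 Hardware for energy based applications

### 3.1 Partitioning

The output on a region depends only on the data within distance $KL$ of it. The image can therefore be divided among any number of processors, each receiving its region and a margin of width $KL$. The assembled result is identical, bit for bit, to that of the full array, so Theorem 1 applies to it.

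On one processor the work is linear in $n$ for fixed tolerances. For a two-dimensional image delivered in raster order, it is enough to read each pixel once and to store $O(L)$ rows.

### 3.2 Examples of applications

#### Image restoration

**Theorem 2.** *Fix $\alpha>0$ and a half-quadratic $\rho$. Let $f\in[0,1]^S$ and $\varepsilon,\delta\in(0,1/2]$.*

*(a) With the costs of Theorem 1 for $d=2$, an array computes $\hat w$ and $g$ such that $\|g-f\|_\infty\le\varepsilon$, and every global minimizer of $H_g$ is within $\delta$ of $\hat w$ at every pixel.*

*(b) Suppose also that $\rho''$ is bounded and Lipschitz, as it is for the Cauchy and Geman–McClure estimators. In $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ cycles, an array computes $\hat w$ with $\log_2(1/\varepsilon)+O(1)$ bits per pixel, such that $g=G(\hat w)$ satisfies*

$$\|g-f\|_\infty\le\varepsilon,\qquad H_g(w)\ge H_g(\hat w)+\frac{\varepsilon}{16}\|w-\hat w\|^2\quad\text{for all }w\in\mathbb R^S.$$

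*The dependence radius is $O(\varepsilon^{-1}\log\varepsilon^{-1})$.*

*The constants depend only on $\alpha$ and $\rho$. The tables derived from $\rho$ are prepared in advance.*

In (b) there is no residual rounding error: the short words returned by the array are the global minimizer of $H_g$. For the original image, this gives

$$H_f(\hat w)\le H_f(w)+2\varepsilon\sum_s|w_s-\hat w_s|\qquad\text{for all }w.$$

The algorithm chooses $g$, and $\hat w$ need not be close to the minimizer of $H_f$. However, any property shared by the global minimizers of all images within $\varepsilon$ of $f$ is a property of $\hat w$. For instance, if the sensor precision is enough to determine that the optimal estimate has an edge at some location, the array finds that edge from a bounded neighborhood.

#### Optical flow and deblurring

Theorem 1 applies to optical flow with velocities in a fixed box and Cauchy or Geman–McClure regularization. The data term only has to be Lipschitz, so it need not be linearized. In this case the tilt is an added linear term, and we do not claim that it can be realized by changing the frames.

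With bounded gray levels, the theorem also applies to a data term $\|f-\kappa w\|^2$, where the blur $\kappa$ has bounded support. If $\kappa$ is invertible, the tilt amounts to replacing $f$ by $f+\frac12\kappa^{-T}h$.

#### Finite label sets

Encode the labels by unit vectors. Then, for any bounded pairwise model on the lattice, ABM returns the unique optimal labeling after each unary cost has been changed by at most $\varepsilon$.

### 3.3 Lower bounds on the cost

The following results concern the class (2) with $d=2$ and $r=1$. We do not prove them for the particular energy (1).

We use two hypotheses. Randomized ETH states that 3-SAT on $k$ variables has no randomized algorithm running in time $2^{o(k)}$. Gap-ETH [8, 13] states that, for some $D$ and $\gamma>0$, no algorithm running in time $2^{o(k)}$ distinguishes satisfiable 3-CNF formulas from those in which every assignment violates at least $\gamma k$ clauses. Here each variable occurs at most $D$ times; this form follows from the usual one by the linear-size reduction of [16].

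**Theorem 3.** *Consider algorithms that return, for every energy of the class, a global minimizer of $E^h$ for some tilt of size at most $\varepsilon$.*

*(a) For $X=\{0,1\}$ and large enough lattices, their dependence radius is $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$, whatever their computing power.*

*(b) For $X=\{0,1\}^2$, under Gap-ETH, none runs in sequential time $2^{o(1/\varepsilon)}n^{O(1)}$.*

Both bounds match Theorem 1 for finite label sets.

One might hope to avoid the exponential by asking only for stationarity. For $X=[0,1]^p$, call $w$ *$\varepsilon$-stationary* if every scalar coordinate $\xi$ of $w$ satisfies

$$\partial_\xi E(w)\,(\xi-c)\le\varepsilon\qquad\text{for all }c\in[0,1]. \tag{6}$$

For smooth potentials, sequential coordinate descent reaches such a point in $O(n\varepsilon^{-2})$ updates. Theorem 1, applied with tolerances proportional to $\varepsilon$, reaches one in a time independent of $n$ but exponential in $\varepsilon^{-1}\log\varepsilon^{-1}$. These two advantages cannot be combined.

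**Theorem 4.** *Let $X=[0,1]^5$. Consider energies whose potentials are polynomials of degree at most four, with bounded rational coefficients of $O(\log\varepsilon^{-1})$ bits. Suppose that an array returns an $\varepsilon$-stationary point of every such energy on the $m\times m$ lattice within $T(m,\varepsilon)$ cycles.*

*(a) If $T(m,\varepsilon)\le m^{1-\gamma}\varepsilon^{-A}$ for some constants $\gamma,A>0$, then $\mathrm{NP}=\mathrm{RP}$.*

*(b) If $T$ does not depend on $m$, then under randomized ETH, $T\ge2^{\varepsilon^{-c}}$ for arbitrarily small $\varepsilon$. Here $c>0$ is an absolute constant.*

## 4 Conclusion

Local communications, a fixed number of cycles and short words are compatible with global minimization, provided the data may be changed by less than their precision. For restoration without blur and with the Cauchy or Geman–McClure estimator, three passes return an exact global minimizer of the changed problem. In the general class, and under the stated hypotheses, an array with a fixed running time must pay an exponential price in the tolerance even for stationarity at every pixel. For a price of that kind, it obtains a global guarantee.

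The constants are far too large for present circuits, and we report no experiments. It remains open whether the particular energy (1) admits a cost polynomial in $1/\varepsilon$. Priors with infinite slope $\tau$, such as the Potts prior, are covered only on finite label sets.

## A Optimality proof

All the energies $E_k$ have the pair potentials of $E$. Their unary potentials are bounded by $C$ and are $C$-Lipschitz. For two configurations $x,y$ and a clique, put

$$\Delta_{st}=V_{st}(y_s,x_t)+V_{st}(x_s,y_t)-V_{st}(x_s,x_t)-V_{st}(y_s,y_t).$$

By (H2), $|\Delta_{st}|\le\frac M2(|x_s-y_s|^2+|x_t-y_t|^2)$. Hence, for any family of cliques with both ends in a set $D$,

$$\sum|\Delta_{st}|\le\Gamma\sum_{s\in D}|x_s-y_s|^2. \tag{7}$$

Let $F$ be one of the $E_k$. We say that $x$ is *$\eta$-optimal for $F$ on $A$* if $F(y)\ge F(x)-\eta$ whenever $y\in X^S$ differs from $x$ only on the intersection of $A$ with a single window.

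Lemma 1 extends this property to arbitrary changes. Lemma 2 shows that an anchor screens distant influences. Proposition 1 follows the solved region from pass to pass.

**Lemma 1.** *If $x$ is $\eta$-optimal for $F$ on $A$, and $y$ differs from $x$ only on $A$, then*

$$F(y)\ge F(x)-\tfrac\lambda4\|y-x\|^2-\eta|A|.$$

*Proof.* Take a regular partition of $\mathbb Z^d$ into windows. Let $y^W$ equal $y$ on $W$ and $x$ elsewhere. Comparing the potentials one by one gives

$$\sum_W\big[F(y^W)-F(x)\big]=F(y)-F(x)+\sum_{\text{cut cliques}}\Delta_{st},$$

where a clique is cut if its ends lie in different windows. At most $|A|$ windows meet $A$, so the left side is at least $-\eta|A|$.

Now average over the $\ell^d$ translates of the partition. Each clique is cut in at most a fraction $dr/\ell$ of them. By (7), the last sum is on average at most $(dr\Gamma/\ell)\|y-x\|^2\le\frac\lambda4\|y-x\|^2$. ∎

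**Lemma 2.** *Let $B$ be the set of sites within distance $R$ of $s$. Let $A\subset B$ and $\eta\ge q$, and suppose that:*

1. *$x=y$ on $B\setminus A$;*
2. *$x$ is $\eta$-optimal for $E_{k-1}$ on $A$, and $x=x^k$;*
3. *$y$ is $\eta$-optimal for $E_k=E_{k-1}+\lambda\|\cdot-x\|^2$ on $A$.*

*Then $|x_s-y_s|^2\le CR^{d+1}\eta$.*

*Proof.* Let $D_j$ be the set of sites within distance $j$ of $s$, and put $a_j=\sum_{t\in D_j}|x_t-y_t|^2$. For $r\le j\le R-r$, exchange the two configurations on $D_j$. That is, let $x'$ equal $y$ on $D_j$ and $x$ elsewhere, and let $y'$ equal $x$ on $D_j$ and $y$ elsewhere. Both changes are supported in $A$. Lemma 1, applied to $E_{k-1}$ and to $E_k$, gives

$$E_k(x')-E_k(x)\ge\lambda a_j-\tfrac\lambda4a_j-\eta|B|,\qquad E_k(y')-E_k(y)\ge-\tfrac\lambda4a_j-\eta|B|.$$

When we add the left sides, everything cancels except the terms $\Delta$ of the cliques leaving $D_j$. Their ends lie in $D_{j+r}\setminus D_{j-r}$. By (7),

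$$\tfrac\lambda2a_{j-r}\le\tfrac\lambda2a_j\le\Gamma(a_{j+r}-a_{j-r})+2\eta|B|.$$

Put $b_j=a_j-4\eta|B|/\lambda$. The last inequality reads

$$b_{j-r}\le\big(1+\lambda/(2\Gamma)\big)^{-1}b_{j+r}.$$

Apply it for $j=r,3r,\dots,R-r$. Since $b_R\le4M^2|B|$, the choice of $R$ gives $b_0\le4M^2|B|q$. Therefore $a_0\le4|B|(M^2q+\eta/\lambda)$. We conclude using $q\le\eta$, $1/\lambda\le R$ and $|B|\le CR^d$. ∎

Put $\eta_k=C_0R^{4d}q^{2^{1-k}}$, where $C_0$ is a large constant. We take $c_0$ large enough that $q\le2^{-2^d}$. Then $\eta_{k-1}\le\eta_k/2$ for $2\le k\le K$.

**Proposition 1.** *Let $1\le j\le k\le K$. If a window $W$ is at distance greater than $3R(k-j)$ from $\Sigma_j$, then $x^k$ is $\eta_k$-optimal for $E_{k-1}$ on $W$.*

*Proof.* We first check that

$$x^k\text{ is }\eta_1\text{-optimal for }E_{k-1}\text{ on }S\setminus\Sigma_k. \tag{8}$$

Consider a change in one window, away from the seam. Rounding the new labels to $X_q$ and passing to the tables alters the energy difference by at most $C\ell^dq\le\eta_1$. Tiles do not interact, so the tabulated difference is a sum of contributions from separate tiles. Each contribution is nonnegative because the pass has stopped. This proves (8), and with it the case $j=k$.

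We proceed by induction on $k$, with $j<k$. Let $s$ be a site within distance $r$ of $W$, and let $B$ be the set of sites within distance $R$ of $s$. Any window meeting $B$ lies within distance $r+R+\ell\le3R$ of $W$. Its distance from $\Sigma_j$ therefore exceeds $3R(k-1-j)$. By induction, $x^{k-1}$ is $\eta_{k-1}$-optimal for $E_{k-2}$ on $B$.

By (8), $x^k$ is $\eta_{k-1}$-optimal for $E_{k-1}$ on $A=B\setminus\Sigma_k$. Moreover $x^k=x^{k-1}$ on $\Sigma_k$. Lemma 2 then gives

$$|x^k_s-x^{k-1}_s|\le\zeta:=(CR^{d+1}\eta_{k-1})^{1/2}$$

at every site within distance $r$ of $W$.

Let $y$ differ from $x^k$ only on $W$, and let $y'$ equal $y$ on $W$ and $x^{k-1}$ elsewhere. Only $O(\ell^d)$ potentials touch $W$, and they are Lipschitz. Hence

$$\begin{aligned}E_{k-1}(y)-E_{k-1}(x^k)&\ge E_{k-1}(y')-E_{k-1}(x^{k-1})-C\ell^d\zeta\\&\ge E_{k-2}(y')-E_{k-2}(x^{k-1})-C\ell^d\zeta\\&\ge-\eta_{k-1}-C\ell^d\zeta.\end{aligned}$$

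The second line holds because the last anchor is nonnegative and vanishes at $x^{k-1}$. Finally,

$$C\ell^d\zeta\le C\sqrt{C_0}\,R^{(7d+1)/2}q^{2^{1-k}}\le\eta_k/2$$

if $C_0$ is large enough. Together with $\eta_{k-1}\le\eta_k/2$, this completes the induction. ∎

**Proof of Theorem 1.** The size of $h$ is at most $2K\lambda M\le\varepsilon$.

Along one coordinate axis, the slabs of two different seams are more than $9KR$ apart. A window has side at most $R$, so along each axis it is within $3KR$ of the slabs of at most one seam. There are $d$ axes and $d+1$ seams. Every window is therefore farther than $3KR$ from some seam. By Proposition 1, $x^K$ is $\eta_K$-optimal for $E_{K-1}$ on all of $S$.

By (5), a global minimizer $w^*$ of $E^h$ minimizes $E_K$. Lemma 2 with $A=B$ gives, at every site,

$$|w_s^*-x_s^K|^2\le CR^{5d+1}q^{2^{-d}}.$$

Since $R\le C\varepsilon^{-1}\log(1/q)$, the right side is at most $C\varepsilon^{-5d-1}q^{2^{-d-1}}$. This is at most $\delta^2$ when $c_0$ is a large enough constant. If $X$ is finite, distinct labels are at distance at least one, so $\delta=1/2$ forces $w^*=\hat w$.

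It remains to bound the cost. Each pass extends the dependence radius by at most $L=O(b/\varepsilon)$. Each move lowers the tabulated energy of a tile by at least $q$, so a tile makes $O(L^d/q)$ moves. Each move requires searching $O(L^d)$ windows.

To minimize over a window, enumerate the labels on its $d$ median slabs of thickness $r$, and recurse on the $2^d$ independent parts. With $Q=|X_q|\ge2$, this takes $Q^{O(\ell^{d-1})}$ table operations. We have $Q\le(C/q)^p$ in general, and $Q\le C$ for finite $X$.

In each pass, one processor per tile gathers the data, performs this computation and sends back the result. The overhead is polynomial and is absorbed in the stated bounds. ∎

**Proof of Theorem 2(a).** We use $X=[-1,2]$. For data in $X^S$, clipping $w$ to $X^S$ lowers the data term strictly unless $w\in X^S$, and it increases no difference $|w_s-w_t|$. Minimizers over $\mathbb R^S$ and over $X^S$ therefore coincide. If $\rho'$ is Lipschitz, Theorem 1 applies to $E=H_f$ and gives the result with $g=f+h/2$.

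For general $\rho$ we use an exact relaxation, in the spirit of [19]. Put $A=3\tau+2/\alpha$. Let $P$ be the convex envelope of $\rho(u)+Au^2$, and put $\bar\rho=P-Au^2$. Then $\bar\rho$ is even and $0\le\bar\rho\le\rho$. The set $\{\bar\rho<\rho\}$ is a union of bounded open intervals, which we call gaps. On each gap $P$ is affine.

The function $\rho(u)-\tau u^2$ is concave, since $\phi$ is an infimum of affine functions with slopes in $[0,\tau]$. The function $\bar\rho(u)-\tau u^2$ is concave on each gap, and at all other points it touches $\rho(u)-\tau u^2$ from below. It thus has a local upper supporting line at every point, and so is concave. It follows that $\bar\rho'$ is Lipschitz, with $-2A\le\bar\rho''\le2\tau$ almost everywhere.

At a point $u\ge0$ where $\bar\rho=\rho$, monotonicity of $\rho$ gives $\bar\rho'(u)\ge0$. On a gap $\bar\rho'$ is affine. Hence $\bar\rho$ is nondecreasing on $\mathbb R_+$, and the first paragraph applies to the energy $\bar H_g$ built from $\bar\rho$.

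Suppose that a minimizer of $\bar H_g$ had a difference $w_s-w_t$ in a gap. As a function of $w_s$ alone, $\bar H_g$ would locally have second derivative at most $2+6\alpha\tau-2\alpha A=-2$, which is impossible. So $\bar H_g=H_g$ at the minimizers of $\bar H_g$. Since $\bar H_g\le H_g$ everywhere, the two energies have the same minimizers, for every $g$. ∎

**Proof of Theorem 2(b).** Write $\Phi(w)=\alpha\sum\rho(w_s-w_t)$, so that $G(x)=x+\frac12\nabla\Phi(x)$. Put

$$D(x,u)=\Phi(x+u)-\Phi(x)-\langle\nabla\Phi(x),u\rangle.$$

Expanding the data term gives

$$H_{G(x)}(x+u)-H_{G(x)}(x)=\|u\|^2+D(x,u). \tag{9}$$

Let $\mu=\varepsilon/8$. Apply Theorem 1, with tolerances $\mu$ and $\delta/2$, to

$$E(w)=(1-\mu)\|w-f\|^2+\Phi(w),\qquad X=[-1,2].$$

Round the output to a dyadic grid of mesh between $\delta/2$ and $\delta$, and call it $\hat w$.

Up to a constant, $E^h(w)=(1-\mu)\|w-f'\|^2+\Phi(w)$, where $f'=f+h/(2-2\mu)$ belongs to $X^S$. By clipping, $E^h$ has a minimizer $w^*$ over $\mathbb R^S$ that lies in $X^S$, and $\|w^*-\hat w\|_\infty\le\delta$. Stationarity and minimality of $w^*$ give

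$$G(w^*)-f=\mu(w^*-f)+h/2,\qquad\|u\|^2+D(w^*,u)\ge\mu\|u\|^2\quad\text{for all }u.$$

In particular $\|G(w^*)-f\|_\infty\le5\mu/2$. By (3),

$$\|G(\hat w)-G(w^*)\|_\infty\le(1+4\alpha\|\rho''\|_\infty)\,\delta.$$

Taylor's formula reads

$$D(x,u)=\alpha\sum_{\langle s,t\rangle}(u_s-u_t)^2\int_0^1(1-\theta)\,\rho''\big(x_s-x_t+\theta(u_s-u_t)\big)\,d\theta.$$

Since $\sum(u_s-u_t)^2\le8\|u\|^2$, it follows that

$$|D(\hat w,u)-D(w^*,u)|\le8\alpha\operatorname{Lip}(\rho'')\,\delta\,\|u\|^2.$$

Take $\delta=c\varepsilon$, with $c$ small in terms of $\alpha$ and $\rho$. Then $\|G(\hat w)-f\|_\infty\le\varepsilon$ and $\|u\|^2+D(\hat w,u)\ge\frac\mu2\|u\|^2$ for all $u$. Identity (9) finishes the proof. ∎

## B Proofs of the lower bounds

In each construction, all potentials not mentioned are zero.

**Proof of Theorem 3(a).** For small $\varepsilon$, choose $a=2^J$ between $1/(20\varepsilon)$ and $1/(10\varepsilon)$. Embed a complete binary tree of depth $J$ as follows. The nodes of depth $j$ lie in column $1+ja$, at the heights that are odd multiples of $2^{J-j}$ and less than $2^{J+1}$. Join a node to each child by a vertical segment followed by a horizontal one. These paths have length at most $2a$ and meet only at their ends.

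Put the potential $\mathbf 1[w_s\ne w_t]$ on every lattice edge of this tree. Put $\mathbf 1[w_s\ne c]$ on every leaf, where $c\in\{0,1\}$. We regard each leaf potential as one more edge, so that all sites of the tree have degree two or three.

Let $w$ minimize a tilted energy. Suppose that the tree sites with $w_s\ne c$ have a connected component $Z$, containing $N$ sites of degree three. Exactly $N+2$ edges leave $Z$, so relabeling $Z$ by $c$ lowers $E$ by $N+2$.

Deleting the sites of degree three cuts the tree into chains of at most $4a$ sites, and $Z$ meets at most $2N+1$ of them. Thus $|Z|\le N+4a(2N+1)\le9a(N+2)$. The tilt changes by at most $\varepsilon|Z|<N+2$, which contradicts minimality.

The root must therefore receive the label $c$. The energies for $c=0$ and $c=1$ differ only at distance $Ja=\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ from the root. ∎

**Proof of Theorem 3(b).** The reduction is of the type used by Marx [14]. Take a formula as in Gap-ETH. Use one row for each of its $k$ variables and one column for each of its at most $Dk$ clauses. Site $(i,j)$ has a label $(x_{ij},y_{ij})$. Charge one unit for each failure of the following conditions:

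- $x_{ij}=x_{i,j+1}$;
- $y_{ij}=1$ exactly when $y_{i-1,j}=1$ or the value $x_{ij}$ of variable $i$ satisfies clause $j$, where $y_{0j}=0$;
- $y_{kj}=1$.

A satisfying assignment gives energy zero. Conversely, given any labeling, read an assignment from the first column. Each clause it violates has a failure in its own column, or a failure of the first kind in the row of one of its variables. The assignment thus violates at most $D\cdot E(w)$ clauses. For a negative instance, every labeling has $E(w)\ge\gamma k/D$.

For a positive instance, a minimizer of a tilted energy has $E(w)\le\sqrt2\,\varepsilon Dk^2$. This is less than $\gamma k/D$ when $\varepsilon=\gamma/(2D^2k)$. An algorithm with time $2^{o(1/\varepsilon)}n^{O(1)}$ would therefore distinguish the two cases in time $2^{o(k)}$. ∎

For Theorem 4, we build a chain along which stationarity copies the solution of a formula. Consider a 3-CNF formula with $k$ variables, at most $k$ clauses and exactly one satisfying assignment $z$. We assume that the variables within a clause are distinct. For $x,x'\in[0,1]^k$, put

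$$P(x)=\sum_jx_j(1-x_j)+\sum_{\text{clauses}}\ \prod_{\text{literals}}(1-\text{literal}(x)),$$

$$\Theta(x,x')=\sum_j\big[x_j(1-x_j')+x_j'(1-x_j)\big].$$

A literal has the value $x_j$ or $1-x_j$. With $\mu=1/(32k)$, define

$$\mathcal J=\sum_{i=1}^I\Big[a_i\big(P(x^i)-\tfrac1{16}\big)+\mu\,a_{i-1}\Theta(x^i,x^{i-1})\Big].$$

The variables are $a_i\in[0,1]$ and $x^i\in[0,1]^k$ for $1\le i\le I$. The values $a_0=1$ and $x^0=z$ are constants.

**Lemma 3.** *Let $\eta=10^{-7}k^{-4}$. At every $\eta$-stationary point of $\mathcal J$, we have $a_i\ge1/2$ and $\|x^i-z\|_\infty\le1/3$ for all $i$.*

*Proof.* Assume the conclusion for $i-1$. Put $u_j=|x^i_j-z_j|$ and $\sigma=\sum_ju_j$. Summing (6) over the coordinates of $x^i$, with $c=z_j$, gives

$$\langle\nabla_{x^i}\mathcal J,\ x^i-z\rangle\le k\eta.$$

The coupling with $x^{i-1}$ contributes

$$\mu a_{i-1}\sum_ju_j\big(1-2|x_j^{i-1}-z_j|\big)\ge\mu\sigma/6.$$

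The coupling with $x^{i+1}$, if present, contributes at least $-\mu a_i\sigma$. Hence

$$\mu\sigma/6+a_i\big[\langle\nabla P(x^i),x^i-z\rangle-\mu\sigma\big]\le k\eta. \tag{10}$$

Suppose first that $P(x^i)<1/8$. Every coordinate is then within $1/3$ of a bit. The rounded assignment satisfies the formula, since a violated clause would contribute at least $(2/3)^3>1/8$. By uniqueness it equals $z$, so $u_j\le1/3$ for all $j$.

The first sum in $P$ now contributes $\sum_ju_j(1-2u_j)\ge\sigma/3$ to the bracket in (10). A clause contributes its own value multiplied by

$$\#\{\text{literals true at }z\}-\sum_{\text{literals false at }z}\frac{u_j}{1-u_j}\ \ge\ 1-2\cdot\tfrac12=0.$$

The bracket is therefore nonnegative.

Suppose next that $P(x^i)\ge1/8$. Then $\partial_{a_i}\mathcal J\ge1/16$, and (6) with $c=0$ gives $a_i\le16\eta$. The partial derivatives of $P$ are bounded by $k+1$, so the bracket is at least $-3k^2$.

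In both cases $\mu\sigma/6\le49k^2\eta$, which gives $\sigma\le10^{-3}/k$. As $P(z)=0$, we get $P(x^i)\le(k+1)\sigma<1/64$. Since $0\le\Theta\le k$,

$$\partial_{a_i}\mathcal J\le\tfrac1{64}-\tfrac1{16}+\tfrac1{32}=-\tfrac1{64}.$$

Now (6) with $c=1$ gives $a_i\ge1-64\eta\ge1/2$. ∎

**Proof of Theorem 4.** We first lay out $\mathcal J$ on the lattice. Stage $i$ of $\mathcal J$ is a sum of at most $4k$ terms, each of degree at most four and in at most four variables. Take a strip of $2k+2$ rows and divide it into $I=\lfloor m/(4k)\rfloor$ blocks of $4k$ columns.

Each of the $k+1$ variables $a_i,x^i_j$ receives a row across block $i$, and across block $i+1$ if it exists. These rows lie in the upper half of the strip for even $i$ and in the lower half for odd $i$. They use the first component of the labels.

Each term of stage $i$ receives a column in block $i$. The other four components form vertical tracks along this column, one for each variable of the term. The term is evaluated on these tracks at the top site.

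We *tie* consecutive coordinates along every row and track. We also tie each track to the row of its variable, at the site where they cross. Every variable $v$ then has a connected set of at most $N=40k^2$ copies. Let $Q_v$ be the sum of squared differences over its ties, and let $\mathcal J'$ be $\mathcal J$ evaluated on the copies. Define

$$E=\sum_vQ_v+\beta\mathcal J',\qquad\varepsilon=\beta^2,$$

where $0<\beta\le1$ is chosen below.

Let $w$ be $\varepsilon$-stationary for $E$. Summing (6) over the copies $\xi$ of $v$, with a common $c$, gives

$$2Q_v+\beta\sum_\xi\partial_\xi\mathcal J'(w)\,(\xi-c)\le N\varepsilon. \tag{11}$$

Each copy occurs in at most one term of $\mathcal J'$, and these terms have bounded first and second derivatives. Thus $Q_v\le CN\beta$. By Cauchy–Schwarz along the ties, two copies of $v$ differ by at most $CN\sqrt\beta$.

Choose one copy of each variable. Dropping $2Q_v$ from (11) shows that the resulting point is $(N\beta+CN^2\sqrt\beta)$-stationary for $\mathcal J$. Take $\beta=c_1k^{-16}$, with $c_1$ a small rational constant. Lemma 3 then applies, and $z$ is recovered by rounding the labels in the last block. Note that $1/\varepsilon$ is polynomial in $k$.

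Only the potentials in the first block depend on $z$. Suppose that $m\ge25k$ and $T(m,\varepsilon)\le m/2$. The last block is more than $m/2$ sites away from the first, so its outputs do not depend on those potentials. We may therefore replace $z$ by the zero vector in the first block, simulate the array for $m/2$ cycles, and still read $z$ in the last block. This finds $z$ from the formula alone, in time polynomial in $m$.

By the theorem of Valiant and Vazirani [20], a randomized polynomial-time procedure transforms any satisfiable formula into a uniquely satisfiable one with inverse polynomial probability. It keeps unsatisfiable formulas unsatisfiable. The usual gate-by-gate conversion to 3-CNF preserves the number of solutions. Candidate solutions can be checked, so the resulting test for satisfiability has one-sided error.

In case (a), we can take $m$ polynomial in $k$, which gives $\mathrm{NP}=\mathrm{RP}$.

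In case (b), suppose that $T<2^{\varepsilon^{-c}}$ for all small $\varepsilon$. Take $m=2\lceil2^{\varepsilon^{-c}}\rceil+25k$. The quantity $1/\varepsilon$ is bounded by a fixed polynomial in the number of variables of the original formula. For small enough $c$, we obtain a randomized subexponential algorithm for 3-SAT, contradicting randomized ETH. ∎
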